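\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Short Proof of the Classification of Deterministic Strict Equilibria for Rank-Dependent CRRA Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei, Xia and Zhao classified the deterministic strict equilibrium strategies of a rank-dependent agent with CRRA utility in an unconstrained, possibly incomplete market with constant coefficients. Their probability weighting function is time-invariant and satisfies a growth condition. We give a short proof of the whole classification, for every CRRA exponent. The certainty equivalent turns the equilibrium condition into a single Merton-type rule, whose risk aversion coefficient depends on the remaining variance and may be infinite. Integrating this rule once identifies the non-zero equilibrium and decides when it exists. For time-dependent weighting functions, relative risk aversion at least one and a non-zero excess return, the same rule and a shooting argument recover their existence, multiplicity and uniqueness results for non-zero equilibria, under their sign, continuity and terminal conditions.
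\end{abstract}

\section{Introduction}

The rank-dependent utility (RDU) of \citet{q82} evaluates a random outcome through a utility function and a probability weighting function. Probability weighting accounts for choices that expected utility cannot, but it destroys time consistency: a plan that is optimal today may be rejected tomorrow. Following \citet{s55} and \citet{el06}, one therefore looks for equilibrium strategies, from which the agent never wants to deviate over a short time interval.

\citet*{hjz21} constructed such strategies for an RDU agent in a complete market. \citet*{wxz24}, hereafter WXZ, considered a possibly incomplete market with constant coefficients and a utility function with constant relative risk aversion (CRRA). Their main result, Theorem 3.4, determines all deterministic strict equilibrium strategies (DSESes) when the weighting function does not depend on time. Its proof derives different equilibrium conditions before and after the time at which investment stops, the latter in three cases. It then studies a singular ordinary differential equation (ODE) by Gronwall's inequality and separation of variables, and finally treats six parameter regimes one at a time.

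This paper gives a shorter proof, which uses none of their auxiliary results. It has two parts.

The first part (Section \ref{sec:main}) proves their Theorem 3.4 in full. Let $\Pi(t)$ be the variance of log-wealth that remains after time $t$. We show that a deterministic strategy is a strict equilibrium exactly when it is, at every time, the Merton portfolio for a risk aversion coefficient $A(\Pi(t))$ and this coefficient is positive. Allowing the value $A(0)$ to be infinite makes this one rule valid both before and after investment stops. For a non-zero equilibrium that stops at time $T_0$, the rule integrates to
\[
\int_0^{\Pi(t)}A(z)^2\dd z=\theta^2(T_0-t),
\]
where $\theta$ is the market price of risk. The mere finiteness of the left-hand side rules out an infinite $A(0)$, of either sign, and the identity then determines the strategy. No Gronwall estimate is needed, and the six regimes need no separate arguments.

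The second part (Section \ref{sec:td}) is not needed for the first. It applies the same rule to time-dependent weighting functions, under Assumption \ref{ass:td}. One shooting argument gives a positive solution of the singular ODE, the maximal one, and, under a strict sign condition, all of them. A monotone ratio gives uniqueness under the further terminal conditions of WXZ. These arguments replace their use of an existence theorem for singular ODEs and of a contraction mapping.

Several ingredients have precedents. The function $h$ below and its basic properties come from \citet*{hjz21}. The log-normal computation, the integral $\Gc$, and separation of variables for finite $A(0)$ are in WXZ, as are the linear barrier and the forward parametrization used in Section \ref{sec:td}. \citet*[Remark 3.4]{lwxy24} interpret a deterministic equilibrium as a Merton portfolio with a modified risk aversion. \citet*[Theorem 3.4]{lwx24} give a general criterion of this kind for preferences whose derivative in the variance is finite and negative. The closest argument to ours is that of \citet*[Theorems 2.5 and 3.2]{clwx25} for random risk aversion. They also allow an infinite coefficient at zero variance, and they also exclude non-zero equilibria by a divergent integral. They consider weak equilibria, and their coefficient is always positive. Our contribution is to carry this scheme over to strict equilibria under RDU, where $A$ may change sign and $A(0)$ may be $-\infty$.

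All statement numbers of WXZ refer to the arXiv text of September 2024. The journal version \citep*{wxz26} allows closed convex portfolio constraints. We do not treat constraints, and we have not had access to the proofs in that version.

Section \ref{sec:model} describes the model, Sections \ref{sec:main} and \ref{sec:td} contain the two parts, and Section \ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}

The model is that of WXZ. Monotonicity is understood in the weak sense unless it is called strict.

\subsection{Financial Market and Trading Strategies}

Let $W$ be a standard $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $\{\Fc_t\}$. There are $n\le d$ stocks. The interest rate $r$, the excess return vector $\mu\in\R^n$ and the volatility matrix $\sigma\in\R^{n\times d}$ are constant, and $\Sigma\triangleq\sigma\sigma^\top$ is positive definite. Put
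\[
\theta\triangleq\sqrt{\mu^\top\Sigma^{-1}\mu}=|\sigma^\top\Sigma^{-1}\mu|.
\]
A trading strategy is a progressive $\R^n$-valued process $\pi$ of wealth proportions with $\int_0^T|\sigma^\top\pi|^2\dd s<\infty$ a.s. Since $|\pi^\top\mu|\le\theta|\sigma^\top\pi|$, the drift is then integrable too. Wealth $x>0$ at time $t$ leads to the terminal wealth
\begin{equation}\label{eq:X}
X^\pi(T)=x\exp\left\{\int_t^T\Big(r+\pi^\top\mu-\tfrac12|\sigma^\top\pi|^2\Big)\dd s+\int_t^T\pi^\top\sigma\dd W\right\}.
\end{equation}

\subsection{Rank-Dependent Utility}

Fix any $\gamma\in\R$. Let $U(x)=x^\gamma/\gamma$ if $\gamma\ne0$ and $U(x)=\log x$ if $\gamma=0$.

\begin{assumption}\label{ass:w}
The weighting function $w$ is a strictly increasing bijection of $[0,1]$ and is $C^1$ on $(0,1)$. For some $C>0$ and $\alpha\in(-1,0)$, we have $w'(p)\le C[p^\alpha+(1-p)^\alpha]$ on $(0,1)$.
\end{assumption}

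Let $\bar w(p)\triangleq1-w(1-p)$, and let $Q^t_X$ be the quantile function of $X$ conditional on $\Fc_t$. The agent's criterion at time $t$ is
\[
J(t,x;\pi)\triangleq\int_0^1U\big(Q^t_{X^\pi(T)}(p)\big)\dd\bar w(p).
\]
A strategy is \emph{admissible} if this integral converges absolutely for every $t<T$. For a bounded $\Fc_t$-measurable random vector $\kappa$, write $\pi^{t,\varepsilon,\kappa}\triangleq\pi+\kappa\mathbf 1_{[t,t+\varepsilon)}$. Let $\Dc$ be the set of deterministic right-continuous trading strategies on $[0,T)$.

\begin{defn}\label{def:ses}
An admissible $\pi$ is a \emph{strict equilibrium strategy} if
\begin{equation}\label{eq:ses}
\lim_{\varepsilon\downarrow0}\,\esssup_{\varepsilon_0\in(0,\varepsilon)}
\frac{J(t,x;\pi^{t,\varepsilon_0,\kappa})-J(t,x;\pi)}{\varepsilon_0}<0
\quad\text{a.s. on }\{\kappa\ne0\}
\end{equation}
for all $t\in[0,T)$, all $x>0$, and all bounded $\Fc_t$-measurable $\kappa$ whose perturbations are admissible for small $\varepsilon$. It is a \emph{DSES} if in addition $\pi\in\Dc$.
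\end{defn}

\begin{rem}
The quotient in \eqref{eq:ses} vanishes on $\{\kappa=0\}$, so the strict inequality can only be required on $\{\kappa\ne0\}$. WXZ leave this implicit in their definition and use it in the proof of their Proposition 3.2.
\end{rem}

\section{Deterministic Strict Equilibrium Strategies}\label{sec:main}

Assumption \ref{ass:w} is in force throughout this section. With $\Phi$ the standard normal distribution function, define
\[
h(x)\triangleq\int_0^1e^{-x\Phi^{-1}(p)}\dd\bar w(p),\qquad x\in\R.
\]
We have $\bar w'\in L^q(0,1)$ for some $q>1$, and every power of $e^{-x\Phi^{-1}}$ is Lebesgue integrable, so $h$ is finite by H\"older's inequality. Being an everywhere finite Laplace transform of a probability measure, $h$ is positive, smooth and log-convex, with $h(0)=1$ and $h'(0)=-\int_0^1\Phi^{-1}\dd\bar w$. Let
\[
A(y)\triangleq1+\frac{h'(-\gamma\sqrt y)}{\sqrt y\,h(-\gamma\sqrt y)},\qquad y>0.
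\]
Then $\sqrt y\,A(y)\to h'(0)$ as $y\downarrow0$, and
\begin{equation}\label{eq:A0}
A(0)\triangleq\lim_{y\downarrow0}A(y)=
\begin{cases}
+\infty,&h'(0)>0,\\
1-\gamma h''(0),&h'(0)=0,\\
-\infty,&h'(0)<0.
\end{cases}
\end{equation}

If $\log X\sim N(m-y/2,y)$, then $X$ has the quantile function $\exp\{m-y/2+\sqrt y\,\Phi^{-1}\}$. Its RDU therefore converges absolutely and equals
\begin{equation}\label{eq:CE}
U\big(e^{m-R(y)}\big),\qquad\text{where}\quad
R(y)\triangleq
\begin{cases}
y/2-\gamma^{-1}\log h(-\gamma\sqrt y),&\gamma\ne0,\\
y/2+h'(0)\sqrt y,&\gamma=0.
\end{cases}
\end{equation}
In both cases $R$ is continuous on $[0,\infty)$ and $R'=A/2$ on $(0,\infty)$. By the mean value theorem, $R'(0)=A(0)/2$ as well, as a one-sided and possibly infinite derivative.

For $\pi\in\Dc$, let $\Pi(t)\triangleq\int_t^T|\sigma^\top\pi(s)|^2\dd s$. By right-continuity, $\Pi(t)=0$ if and only if $\pi=0$ on $[t,T)$. We use the convention $1/\infty=0$.

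\begin{prop}\label{prop:rule}
A strategy $\pi\in\Dc$ is a DSES if and only if, for every $t\in[0,T)$,
\begin{equation}\label{eq:rule}
A(\Pi(t))\in(0,\infty]\qquad\text{and}\qquad\pi(t)=\frac{\Sigma^{-1}\mu}{A(\Pi(t))}.
\end{equation}
\end{prop}

\begin{proof}
Fix $t$ and $x$. Put $y=\Pi(t)$, $a=A(y)$ and $m=\log x+\int_t^T(r+\pi^\top\mu)\dd s$. Given $\Fc_t$, the vector $\kappa$ is a constant, so the perturbed terminal wealth \eqref{eq:X} is log-normal. By \eqref{eq:CE},
\[
J(t,x;\pi^{t,\varepsilon,\kappa})
=U\Big(\exp\big\{m+\varepsilon\kappa^\top\mu-R(y+\Delta_\varepsilon)\big\}\Big),
\qquad
\Delta_\varepsilon=\int_t^{t+\varepsilon}\kappa^\top\Sigma\big(2\pi(s)+\kappa\big)\dd s.
\]
Let $\kappa\ne0$. The map $z\mapsto U(e^z)$ has a positive derivative and $\pi$ is right-continuous. Hence the right derivative of this expression at $\varepsilon=0$ is a positive multiple of
\[
D(\kappa)\triangleq\kappa^\top\mu-\frac a2\,\kappa^\top\Sigma\big(2\pi(t)+\kappa\big).
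\]
This includes $a=\pm\infty$: then $y=0$, so $\pi=0$ on $[t,T)$ and $\Delta_\varepsilon=\varepsilon\kappa^\top\Sigma\kappa$ with $\kappa^\top\Sigma\kappa>0$.

The quotient in \eqref{eq:ses} is continuous in $\varepsilon_0$, so its essential supremum is its pathwise supremum. All strategies in $\Dc$ are admissible by \eqref{eq:CE}, so every constant $\kappa$ is allowed. Thus the equilibrium condition at $t$ says exactly that $D<0$ on $\R^n\setminus\{0\}$.

If $a$ is finite, then $D(\kappa)=\kappa^\top(\mu-a\Sigma\pi(t))-\frac a2\kappa^\top\Sigma\kappa$. This is negative off the origin if and only if its linear part vanishes and $a>0$, which is \eqref{eq:rule}. If $a=\pm\infty$, then $\pi(t)=0$ and $D=\mp\infty$, so each of the two conditions holds if and only if $a=+\infty$.
\end{proof}

As in WXZ, let
\[
\Gc(y)\triangleq\int_0^yA(z)^2\dd z\quad(0\le y\le\infty),
\qquad
y_1\triangleq\inf\{y>0:A(y)\le0\},
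\]
with $\inf\emptyset=\infty$. We allow $\Gc$ to be infinite. If $h'(0)=0$, then $A$ is finite and continuous on $[0,\infty)$, so $\Gc$ is a strictly increasing homeomorphism of $[0,y_1)$ onto $[0,\Gc(y_1))$. Its inverse is denoted by $\Gc^{-1}$.

\begin{thm}[WXZ, Theorem 3.4]\label{thm:main}
Let $\gamma\in\R$ and let Assumption \ref{ass:w} hold.
\begin{description}
\item[(a)] The strategy $0$ is a DSES if and only if either $h'(0)>0$, or $h'(0)=0$, $\mu=0$ and $1-\gamma h''(0)>0$.
\item[(b)] A non-zero DSES exists if and only if $h'(0)=0$, $\mu\ne0$ and $\Gc(y_1)>\theta^2T$. It is then unique and equals
\begin{equation}\label{eq:pi}
\pi^*(t)=\frac{\Sigma^{-1}\mu}{A(Y(t))},\qquad Y(t)=\Gc^{-1}\big(\theta^2(T-t)\big).
\end{equation}
\end{description}
Equivalently, the set of DSESes is as follows.
\begin{center}\upshape
\begin{tabular}{llc}
\hline
&Parameters&Set of DSESes\\
\hline
(i)&$h'(0)<0$&$\emptyset$\\
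(ii)&$h'(0)>0$&$\{0\}$\\
(iii)&$h'(0)=0$, $\mu=0$, $1-\gamma h''(0)>0$&$\{0\}$\\
(iv)&$h'(0)=0$, $\mu=0$, $1-\gamma h''(0)\le0$&$\emptyset$\\
(v)&$h'(0)=0$, $\mu\ne0$, $\Gc(y_1)>\theta^2T$&$\{\pi^*\}$\\
(vi)&$h'(0)=0$, $\mu\ne0$, $\Gc(y_1)\le\theta^2T$&$\emptyset$\\
\hline
\end{tabular}
\end{center}
\end{thm}

\begin{proof}
(a) For $\pi=0$, rule \eqref{eq:rule} says that either $A(0)=+\infty$, or $0<A(0)<\infty$ and $\mu=0$. Now use \eqref{eq:A0}.

(b) Let $\pi$ be a non-zero DSES, and let $T_0\in(0,T]$ be the first zero of $\Pi$. By \eqref{eq:rule}, we have $\mu\ne0$, and on $[0,T_0)$ the strategy is continuous and $A(\Pi)^2\,\Pi'=-\theta^2$. Integrating over $[t,T_0)$ with the substitution $z=\Pi(s)$ gives
\begin{equation}\label{eq:clock}
\Gc(\Pi(t))=\theta^2(T_0-t),\qquad0\le t\le T_0.
\end{equation}
In particular, $A^2$ is integrable near $0$. Since $zA(z)^2\to h'(0)^2$, this forces $h'(0)=0$. Then $A$ is finite everywhere, so $\pi$ never vanishes by \eqref{eq:rule}, and $T_0=T$. Again by \eqref{eq:rule}, the continuous function $A$ is positive on $\Pi([0,T))=(0,\Pi(0)]$, so $\Pi(0)<y_1$. Now \eqref{eq:clock} gives $\theta^2T=\Gc(\Pi(0))<\Gc(y_1)$ and $\Pi=Y$. Hence $\pi=\pi^*$.

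Conversely, suppose the three conditions hold. Then $Y$ is continuous on $[0,T]$ and $Y(T)=0$. On $[0,T)$ we have $0<Y<y_1$, so $A(Y)>0$, $\pi^*$ is continuous, and
\[
Y'=-\theta^2/A(Y)^2=-|\sigma^\top\pi^*|^2.
\]
Thus $\pi^*\in\Dc$ and its remaining variance is $Y$. So $\pi^*$ satisfies \eqref{eq:rule} and is a non-zero DSES.
\end{proof}

\begin{rem}
By \eqref{eq:CE}, the risk premium is $R(y)=h'(0)\sqrt y+O(y)$ for small $y$. Thus $h'(0)>0$ is first-order risk aversion in the sense of \citet{ss90}. Case (ii) parallels the non-participation results of \citet{ks10} for the mean--standard deviation criterion and of \citet*{lwxy24} for disappointment aversion.
\end{rem}

\section{Time-Dependent Probability Weighting Functions}\label{sec:td}

Now let the agent use at time $t$ a weighting function $w(t,\cdot)$ that satisfies Assumption \ref{ass:w}, and define $h(t,x)$ and $A(t,y)$ from it as before. The proof of Proposition \ref{prop:rule} concerns one fixed $t$. Hence the proposition remains true with $A(t,\Pi(t))$ in \eqref{eq:rule}.

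The following hypotheses are those of WXZ's Theorem 4.9 when $\gamma<0$, and of their Theorem 4.13(i) when $\gamma=0$.

\begin{assumption}\label{ass:td}
We have $\gamma\le0$ and $\mu\ne0$. The function $h_x(\cdot,0)$ is continuous and non-negative on $[0,T)$, and $\limsup_{t\uparrow T}h_x(t,0)/\sqrt{T-t}<\theta$. If $\gamma<0$, then in addition $h$ and $h_x$ are continuous on $[0,T)\times[0,\infty)$, and $\limsup_{t\uparrow T,\,x\downarrow0}h_{xx}(t,x)<\infty$.
\end{assumption}

Let this assumption hold. By convexity, $h_x\ge0$ and $h\ge1$ for $x\ge0$, so $A\ge1$. By \eqref{eq:rule}, the remaining variance of a DSES solves
\begin{equation}\label{eq:ode}
Y'(t)=-\frac{\theta^2}{A(t,Y(t))^2}
\end{equation}
as long as it is positive. A \emph{positive solution} is a function $Y\in C([0,T])$ with $Y(T)=0$ that is positive and solves \eqref{eq:ode} on $[0,T)$. Each positive solution \emph{generates} the strategy $\pi(t)=\Sigma^{-1}\mu/A(t,Y(t))$. This strategy has $\Pi=Y$, so it is a non-zero DSES.

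The right-hand side of \eqref{eq:ode} is continuous on $[0,T)\times(0,\infty)$ and locally Lipschitz in $Y$. This is clear for $\gamma=0$. For $\gamma<0$, the inequality $u^2\le e^u+e^{-u}$ gives $x^2h_{xx}(t,x)\le1+h(t,2x)$, so $h_{xx}$ is locally bounded on $[0,T)\times(0,\infty)$.

For $\eta>0$, let $Y_\eta$ be the solution of \eqref{eq:ode} with $Y_\eta(0)=\eta$, kept at zero once it reaches zero and extended to $T$ by continuity. It is decreasing and $\theta^2$-Lipschitz in $t$. It is increasing in $\eta$, because solutions cannot cross. For each $t\in[0,T]$, it is also continuous in $\eta$. Indeed, let $\tau$ be the first zero of $Y_\eta$, or $T$ if there is none. For $t<\tau$ this is the usual continuous dependence on the initial value. The common Lipschitz bound extends it to $t=\tau$. For $t>\tau$, we have $0\le Y_{\eta'}(t)\le Y_{\eta'}(\tau)\to0$ as $\eta'\to\eta$.

\begin{thm}\label{thm:td}
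Let each $w(t,\cdot)$ satisfy Assumption \ref{ass:w}, and let Assumption \ref{ass:td} hold.
\begin{description}
\item[(a)] There is $\eta^*\in(0,\theta^2T]$ such that $Y_{\eta^*}$ is the maximal positive solution. In particular, a non-zero DSES exists.
\item[(b)] If $h_x(\cdot,0)>0$ on $[0,T)$, then the positive solutions are exactly the $Y_\eta$ with $0<\eta\le\eta^*$, and they generate all non-zero DSESes.
\item[(c)] Suppose that $h_x(t,0)=0$ for all $t$ near $T$. If $\gamma<0$, suppose also that $h_{xx}(t,0)$ and $h_{xxx}(t,x)$ are bounded for $t$ near $T$ and small $x\ge0$. Then there is exactly one positive solution, and it generates the only DSES.
\end{description}
\end{thm}

\begin{proof}
(a) Let $M$ bound $h_{xx}(t,x)$ for $t$ near $T$ and small $x>0$; if $\gamma=0$, take $M=0$. For $c\in(0,1]$ and $t$ near $T$, the mean value theorem and $h\ge1$ give
\[
\sqrt c\,A\big(t,c(T-t)\big)\le\sqrt c\,(1+|\gamma|M)+\frac{h_x(t,0)}{\sqrt{T-t}}.
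\]
Choose $c$ and $t_0<T$ so that this holds on $[t_0,T)$ with a right-hand side less than $\theta$. Then $Y_\eta(t)-c(T-t)$ has a negative derivative at each of its zeros in $[t_0,T)$. Once it is non-positive on this interval, it therefore stays so. Hence
\begin{equation}\label{eq:barrier}
Y_\eta(T)>0\quad\Longrightarrow\quad Y_\eta(t)>c(T-t)\ \text{ for all }t\in[t_0,T).
\end{equation}
In particular, $Y_\eta(T)=0$ for $\eta\le c(T-t_0)$. On the other hand, $Y_\eta(T)\ge\eta-\theta^2T$. By monotonicity and continuity, $\{\eta>0:Y_\eta(T)=0\}=(0,\eta^*]$ for some $\eta^*\in(0,\theta^2T]$. Letting $\eta\downarrow\eta^*$ in \eqref{eq:barrier} shows that $Y_{\eta^*}$ is a positive solution. Any positive solution is some $Y_\eta$ with $\eta\le\eta^*$, so $Y_{\eta^*}$ is maximal.

(b) Put $k(t,y)=(h_x/h)(t,|\gamma|\sqrt y)$. By log-convexity, $k$ is increasing in $y$, and $k(t,0)=h_x(t,0)$. Equation \eqref{eq:ode} reads
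\begin{equation}\label{eq:log}
(\log Y)'=-\frac{\theta^2}{\big(\sqrt Y+k(t,Y)\big)^2}.
\end{equation}
If $h_x(\cdot,0)>0$, the right-hand side is at least $-\theta^2/h_x(t,0)^2$, which is locally bounded on $[0,T)$. So no $Y_\eta$ vanishes before $T$, and the first claim follows from the proof of (a). A non-zero DSES has $\Pi=Y_{\Pi(0)}$ and $\Pi(T)=0$. Thus $\Pi$ is a positive solution, and it generates the strategy by \eqref{eq:rule}.

(c) For $t$ near $T$, the function $A(t,\cdot)$ is finite on $[0,\infty)$, so no DSES vanishes at such $t$. Hence every DSES is generated by a positive solution. Let $Y$ be one, and put $\bar Y=Y_{\eta^*}$. The right-hand side of \eqref{eq:log} is increasing in $Y$, so the ratio $\bar Y/Y\ge1$ is increasing in $t$.

By Taylor's formula, $A(t,y)=1-\gamma h_{xx}(t,0)+O(\sqrt y)$ as $y\downarrow0$, uniformly for $t$ near $T$. Since $A\ge1$, it follows that $\bar Y'/Y'=A(t,Y)^2/A(t,\bar Y)^2\to1$ as $t\uparrow T$. L'H\^opital's rule gives $\bar Y/Y\to1$. An increasing ratio that is at least $1$ and tends to $1$ is constant, so $Y=\bar Y$.
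\end{proof}

\begin{rem}
Theorem \ref{thm:td} contains Theorems 4.9, 4.11 and 4.13 and Propositions C.9 and C.11 of WXZ. It does not need parts (ii) and (iii) of their Assumption 4.10.
\end{rem}

\section{Concluding Remarks}\label{sec:end}

The classification rests on two facts: the Merton-type rule \eqref{eq:rule} and its integral \eqref{eq:clock}. Assumption \ref{ass:w} served only to make $h$ finite. Theorem \ref{thm:main} therefore holds for every continuous increasing $w$ with $w(0)=0$ and $w(1)=1$ for which $h$ is finite on $\R$. The proof depends on conditional log-normality, and so it says nothing about equilibrium strategies that are not deterministic. We have also not revisited WXZ's results on the zero equilibrium and on non-existence under time-dependent weighting, or their selection of an optimal equilibrium.

\end{document}
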